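# Optimal Revenue Allocation for Content Creators with GenAI

Claude

*Autonomous unpublished manuscript*

## Abstract

Keinan and Ben-Porat model a platform whose GenAI competes with the creators who supply its training data. They optimize over proportional allocation rules and full-sharing equilibria, and ask whether other rules or other equilibria earn more. We solve the unrestricted problem for a platform that knows the creators' costs.

Suppose GenAI quality is linear in shared content or, more generally, has an exponent at least as large as the elasticity of traffic. Then the best revenue over all rules and all coarse correlated equilibria (CCE) is the value of a concave program, and only full sharing attains it. A continuous rule, funded from GenAI revenue at every profile, earns a $1-\varepsilon$ fraction of this value in its unique pure equilibrium.

With linear GenAI quality, power costs and sufficiently many creators, a quota rule earns the same fraction in its unique CCE. In this regime, full-sharing equilibria of proportional rules asymptotically lose a factor of at most $e$, and this constant is tight. With two creators, proportional rules can lose an unbounded factor, and their partial-sharing equilibria can beat their full-sharing equilibria by an unbounded factor.

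## 1 Introduction

A content platform that trains Generative AI (GenAI) on its creators' work asks them to strengthen a competitor. A creator who may refuse has to be paid for consenting. Since the GenAI also takes attention away from human content, the same payment has to sustain the incentive to create.

Keinan and Ben-Porat [1] formalize this tension. Each creator chooses a content quality and a sharing level, and the platform returns part of its GenAI revenue to the creators. They approximate the best *proportional* rule among those that induce a *full-sharing equilibrium* (FSE). They leave open whether other rules, such as staircases, do better, whether equilibria with partial sharing earn more, and what holds under diminishing returns to data. Behind these lies one question: *what is the most a platform can earn from content that creators are free to withhold, and which rule earns it?*

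### 1.1 Our Contribution

Our main result answers this question in the model of [1], for any number of creators and all the convex costs allowed there. As in [1], the platform knows the instance. Payments may depend on a creator's identity and on the whole strategy profile.

**Theorem 1** (Informal version of Theorems 4 and 5). *Suppose the data exponent $\beta$ is at least the traffic elasticity $\gamma$, as always holds in the baseline model $\beta=1$. The largest revenue over all allocation rules and all coarse correlated equilibria is the maximum, $\mathrm{OPT}$, of an explicit strictly concave function. For every $\varepsilon\in(0,1)$, some continuous rule has exactly one pure equilibrium. It is an FSE and earns at least $(1-\varepsilon)\mathrm{OPT}$.*

The obstacle to uniqueness is the budget. The platform can spend only what its GenAI earns at the profile actually played, and when creators withhold, it earns nothing. Our rule gives each creator their opt-out value plus a small share of a common surplus. Profiles at which this is unaffordable turn out to be unstable.

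We obtain two further groups of results for $\beta=1$.

- **Learning creators.** In large power cost ecosystems, a staircase rule makes the optimal profile the unique coarse correlated equilibrium (Theorem 6). No-regret creators then play it in all but a vanishing fraction of rounds. In some two-creator instances, no continuous rule approaches $\mathrm{OPT}$ in all such equilibria (Proposition 7).
- **Proportional rules.** In large power cost ecosystems, the optimum studied in [1] is asymptotically within a factor $e$ of $\mathrm{OPT}$, and this is tight (Theorem 8). With two creators and general costs, the loss is unbounded. Moreover, partial sharing can beat full sharing by an unbounded factor under proportional rules (Theorem 9), although it never attains $\mathrm{OPT}$ under any rule.

### 1.2 Related Work

The closest work is [1], which adds consent and a strategic platform to the contest of Yao et al. [2]. Later papers study, in different models, how compensation affects displacement [3], platform regulation [4], markets for training data [5], and spillovers between creators [6]. Anagnostides et al. [7] design anonymous, cost-oblivious payments under a budget. To our knowledge, the optimal rule for the game of [1] was not previously known.

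Our starting point is Segal's analysis of contracting with externalities [8], in which a principal earns total surplus minus endogenous reservation utilities. Unique implementation in that framework is studied in [9]. We extend the revenue bound to correlated play with the convexity argument of Even-Dar, Mansour and Nadav [10]. Our continuous rule combines Groves's alignment of incentives [11] with minimal rights from bankruptcy problems [12].

Rewarding compliant players when others deviate is the idea behind $k$-implementation [13] and the steering of no-regret learners [14]. Those constructions use outside funds to make the target dominant, which our platform cannot do. We certify uniqueness instead through a sum of deviation gains; Sandomirskiy and Wincelberg [15] characterize games with a unique coarse correlated equilibrium in related terms.

## 2 Model

We use the model of [1], including its extension to diminishing returns.

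**Creators.** Each of $n\ge2$ creators chooses $a_i=(x_i,s_i)$, a quality $x_i\ge0$ and a sharing level $s_i\in[0,1]$. The cost $c_i$ is twice differentiable and strictly convex, with $c_i(0)=c_i'(0)=0$ and $c_i'(x)\to\infty$. Let $X=\sum_i x_i$ and $S=\sum_i x_is_i$. The sums $X_{-i}$ and $S_{-i}$ omit creator $i$.

**GenAI and traffic.** GenAI quality is $\alpha S^\beta$ and traffic is $T(X)=\mu X^\gamma$, where $\alpha,\mu>0$, $\beta\in(0,1]$, $\gamma\in[0,1]$ and $0^0=1$. Except in Section 7, **we assume $\gamma\le\beta$**. Creator $i$'s direct revenue and the GenAI revenue are
$$R_i(a)=\frac{T(X)\,x_i}{X+\alpha S^\beta},\qquad A(a)=\frac{T(X)\,\alpha S^\beta}{X+\alpha S^\beta}.$$
Both are zero when $X=0$. We write $d_i=R_i-c_i$, $k=1+\alpha$ and $P(X)=T(X)/X$.

**Platform strategy.** An *allocation rule* specifies measurable payments with $p_i(a)\ge0$ and $\sum_i p_i(a)\le A(a)$ at every profile. Payoffs are
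$$U_i=d_i+p_i,\qquad U_P=A-\sum_i p_i.$$
A rule is *continuous* if its payments are continuous on $\{X>0\}$. The *proportional rule* with parameter $\rho\in[0,1]$ pays $p_i=\rho A\,x_is_i/S$, and pays nothing if $S=0$.

**Power costs.** A *power cost instance* has $\beta=1$ and $c_i(x)=b_ix^\theta$, where $\theta\in(1,2]$ and $0<b_{\min}\le b_i\le b_{\max}$. Whenever $n$ grows, $\alpha,\mu,\gamma,\theta,b_{\min},b_{\max}$ stay fixed.

### 2.1 Solution Concepts

An FSE is a pure Nash equilibrium (PNE) with $s=\mathbf 1$. A *coarse correlated equilibrium* (CCE) is a distribution over profiles, with integrable utilities, such that $\mathbb E\,U_i(a)\ge\mathbb E\,U_i(a_i',a_{-i})$ for all $i$ and $a_i'$. This includes pure, mixed and correlated equilibria.

We use three results of [1], all for $\beta=1$.

- **(F1)** [1, Lemma 2]. Under a proportional rule, fix $x_i>0$ and $a_{-i}$. Full sharing is optimal if $\rho>x_i/(X+\alpha S_{-i})$, and withholding is optimal under the reverse inequality.
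- **(F2)** [1, Lemma 3 and its proof]. With sharing enforced, the proportional rule gives payoffs $u\,x_iP(X)-c_i(x_i)$, where $u=(1+\alpha\rho)/k$. This game has a unique PNE, and its qualities are positive.
- **(F3)** [1, Proposition 6]. For every $\rho_0>0$ and all sufficiently large $n$, every $\rho\in(\rho_0,1]$ induces an FSE in every power cost instance.

For $u=1$, the game in (F2) is the game without GenAI. We denote its equilibrium by $x^0$ and call $(x^0,\mathbf 0)$ the *status quo*.

## 3 Opt-Out Analysis

This section bounds the revenue of every rule. Proofs for Sections 3–6 appear in the appendix.

### 3.1 Opt-Out Values

By producing $z>0$ and withholding it, creator $i$ secures at least $w_i(z,X_{-i},S_{-i})$, where
$$w_i(z,Y,Z)=\frac{\mu z(z+Y)^\gamma}{z+Y+\alpha Z^\beta}-c_i(z).$$
The *opt-out value* is $V_i(Y,Z)=\sup_{z>0}w_i(z,Y,Z)$. We write $V_i(a_{-i})=V_i(X_{-i},S_{-i})$ and $\bar V_i(Y)=V_i(Y,Y)$. Fix $\bar z$ such that $c_i(z)>\mu z^\gamma$ for all $i$ and all $z\ge\bar z$.

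**Lemma 2.**

(a) *$V_i>0$. The supremum may be restricted to $(0,\bar z]$ and is attained when $Y>0$.*

(b) *$w_i$ is strictly decreasing in $Z$, and so is $V_i$ when $Y>0$. Moreover, $d_i(a)\le V_i(a_{-i})$, strictly if $x_i=0$ or $s_i>0$.*

(c) *The functions $Y\mapsto w_i(z,Y,Y)$ and $\bar V_i$ are convex and strictly decreasing.*

A creator's opt-out problem need not be concave. Part (c) says that its value is nevertheless convex in the rivals' output.

### 3.2 The Optimal Revenue

Define creator $i$'s *claim* by $g_i(a)=V_i(a_{-i})-d_i(a)\ge0$, and the *net surplus* by
$$\Pi(a)=T(X)-\sum_i c_i(x_i)-\sum_i V_i(a_{-i}).$$
Whenever $X>0$,
$$A(a)=\Pi(a)+\sum_i g_i(a).\tag{1}$$
Let $\bar\Pi(x)=\Pi(x,\mathbf 1)$ and
$$\mathrm{OPT}=\max_{x\ge0}\bar\Pi(x)=\max_{x\ge0}\Big\{T(X)-\sum_i c_i(x_i)-\sum_i\bar V_i(X_{-i})\Big\}.$$

**Lemma 3.** *$\bar\Pi$ is strictly concave and has a unique maximizer $x^\star$, whose coordinates are positive. Also $\mathrm{OPT}\ge\Pi(x^0,\mathbf e_1)>0$, where $\mathbf e_1=(1,0,\dots,0)$.*

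Write $a^\star=(x^\star,\mathbf 1)$.

**Theorem 4.** *Let $\gamma\le\beta$. Every CCE of every allocation rule has expected platform revenue at most $\mathrm{OPT}$. Equality requires that $a^\star$ be played with probability one. Some rule makes $a^\star$ an FSE with revenue exactly $\mathrm{OPT}$.*

Sharing lowers the rivals' opt-out values and leaves total surplus unchanged. Randomization does not help, because total surplus is concave and opt-out payoffs are convex in the rivals' output.

## 4 Solving the Platform's Revenue Maximization Problem

The rule behind Theorem 4 pays only at $a^\star$, so the status quo remains an equilibrium and earns nothing. We now remove all unwanted pure equilibria at an arbitrarily small cost.

### 4.1 The Surplus-Sharing Rule

Opt-out values can have kinks, at which unilateral improvement of $\Pi$ could stall. We therefore smooth them. For an integer $J\ge1$, let $\lambda=\max_i c_i'(\bar z)$ and
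$$\tilde V_i(Y,Z)=\frac{\lambda\bar z}{J}+\frac1J\log\sum_{j=1}^J\exp\big(J\,w_i(j\bar z/J,Y,Z)\big).$$
The revenue term of $w_i$ is nondecreasing in $z$, so rounding $z\le\bar z$ up to the grid loses at most $\lambda\bar z/J$. Hence
$$V_i\le\tilde V_i\le V_i+\eta,\qquad \eta=(\lambda\bar z+\log J)/J.\tag{2}$$

Given $\varepsilon\in(0,1)$, choose $J$ so that $n\eta<\min\{\Pi(x^0,\mathbf e_1),\ \varepsilon\,\mathrm{OPT}/2\}$. Let $\Phi$ be $\Pi$ with every $V_i$ replaced by $\tilde V_i$. The *surplus-sharing rule* pays
$$p_i(a)=\max\{0,\ g_i(a)+\varphi(\Phi(a))\},\qquad \varphi(t)=\min\Big\{t,\frac{\varepsilon t}{2n}\Big\}.\tag{3}$$
Each creator receives their claim plus a small share of any surplus. Any deficit is deducted in full from every creator's claim.

**Theorem 5.** *Let $\gamma\le\beta$ and $\varepsilon\in(0,1)$. Then (3) is a continuous allocation rule with exactly one PNE. This PNE is an FSE with platform revenue at least $(1-\varepsilon)\mathrm{OPT}$. Starting from the status quo, best responses in the cyclic order $1,\dots,n$ converge to it.*

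### 4.2 Proof Sketch of Theorem 5

Under (3),
$$U_i(a)=\max\{d_i(a),\ V_i(a_{-i})+\varphi(\Phi(a))\}.\tag{4}$$
Where $\Phi<0$, a creator reaches the opt-out value only by opting out. The only candidate equilibrium there is the status quo, which creator 1 profitably leaves by sharing. Where $\Phi\ge0$, all creators want to increase the same function $\Phi$. It rises with sharing, and under full sharing it is smooth and strictly concave, so only its maximizer is stable.

## 5 Refinements for Power Cost Functions

In large ecosystems, a simpler rule gives a stronger guarantee. Say that creator $i$ *complies* if $a_i=a_i^\star$. The *quota rule* with parameter $\varepsilon\in(0,1)$ is a one-step staircase:

- If everyone complies, creator $i$ receives $g_i(a^\star)+\varepsilon\,\mathrm{OPT}/n$.
- Otherwise, the compliers, if any, divide all GenAI revenue in proportion to their quotas $x_i^\star$. The other creators receive no payment.

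By (1), this is an allocation rule, and it earns $(1-\varepsilon)\mathrm{OPT}$ at $a^\star$.

**Theorem 6.** *There is $N$ such that, in every power cost instance with $n\ge N$ and for every $\varepsilon\in(0,1)$, the quota rule satisfies*
$$\inf_{a\ne a^\star}\ \sum_i\big[U_i(a_i^\star,a_{-i})-U_i(a)\big]>0.\tag{5}$$
*Consequently, $a^\star$ is its unique CCE. If the game is repeated and every creator has sublinear external regret, the fraction of rounds in which $a^\star$ is played tends to one.*

The proof does not make compliance dominant. It uses the optimality conditions for $x^\star$ to show that the non-compliers' individual gains from complying always have a positive sum.

The next result shows that Theorem 5 cannot be strengthened from PNE to CCE in every instance, even approximately.

**Proposition 7.** *There are a two-creator power cost instance and $\Delta>0$ such that every continuous allocation rule has a CCE with expected revenue at most $\mathrm{OPT}-\Delta$.*

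## 6 Comparison with Proportional Rules

Let $\mathrm{PROP}$ be the supremum of platform revenue over FSEs of proportional rules. This is the quantity approximated in [1].

For power costs, put $\nu=1/(\theta-1)$ and $\ell=\gamma/(\theta-\gamma)$. Define $v>0$ and $h$ by
$$v=\gamma+\frac{1-\gamma}{k}(kv)^{-\nu},\qquad h=1-\frac v\theta-\Big(1-\frac1\theta\Big)\frac{(kv)^{-\nu}}{k}.$$
The right side of the first equation is nonincreasing in $v$. It is at least $1/k$ at $v=1/k$ and at most $1$ at $v=1$. Thus $v$ is unique, and
$$\max\{\gamma,1/k\}\le v\le1.\tag{6}$$

**Theorem 8.** *Along any sequence of power cost instances with $n\to\infty$,*
$$\frac{\mathrm{OPT}}{\mathrm{PROP}}\ \longrightarrow\ \frac{v^\ell h}{\max_{u\in[1/k,1]}u^\ell(1-u)}\ \le\ \theta^{\ell}\ <\ e.$$
*For $\gamma=1$ and any $\alpha>0$, the limit tends to $e$ as $\theta\downarrow1$.*

A dominant creator changes the picture.

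**Theorem 9.** *Fix $\alpha,M>0$, and let $n=2$ and $\beta=\gamma=\mu=1$.*

(i) *In some power cost instance, the proportional rule with $\rho=1/2$ has a PNE in which one creator withholds and revenue exceeds $M\cdot\mathrm{PROP}$.*

(ii) *In some instance, $\mathrm{OPT}$ exceeds $M$ times the revenue of every PNE of every proportional rule.*

In (i), the platform would like to pay a small creator a high price per unit. A proportional rule can do so only if the large creator stays out of the pool.

## 7 Extensions

For pure equilibria, the revenue characterization extends to every data exponent.

**Proposition 10.** *Let $\beta\in(0,1]$, $\gamma\in[0,1]$ and $r\ge0$. A quality profile $x$ is played in a PNE of some rule with revenue at least $r$ if and only if $\bar\Pi(x)\ge r$. In that case it is played in such an FSE. The best PNE revenue is $\max\bar\Pi>0$.*

*Proof.* Lemma 2(a,b), the bound (2) and the inequality $\Pi(x^0,\mathbf e_1)>0$ do not use $\gamma\le\beta$. In a PNE, $U_i\ge V_i(a_{-i})$ for all $i$, so $U_P\le\Pi(a)\le\bar\Pi(x)$.

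Conversely, suppose $\bar\Pi(x)\ge r$. Then $x\ne0$, since each $V_i(0,0)$ is positive and at least $T(0)$. Pay the claims at $(x,\mathbf 1)$ and nothing elsewhere. By (1) and Lemma 2(b), this gives an FSE with revenue $\bar\Pi(x)$.

Finally, $\bar\Pi$ is continuous by (2) and tends to $-\infty$ at infinity, so its maximum exists. ∎

When $\gamma\le\beta$, the set $\{\bar\Pi\ge r\}$ is convex. Maximizing total quality subject to a revenue floor is then also a convex problem.

## 8 Discussion and Future Work

Of the two restrictions in [1], full sharing is without loss once the rule is unrestricted, while proportionality can be costly. The optimum also shows what the right to refuse is worth. Each creator keeps exactly their opt-out value, measured against a GenAI trained on everyone else's content.

Three questions remain. First, Theorem 5 does not exclude additional mixed Nash equilibria, and Proposition 7 does not show that they are unavoidable. Second, for $\beta<\gamma$ we determine the best pure-equilibrium revenue, but prove neither uniqueness nor a bound for correlated play. Third, our rules use the creators' costs, and it is open how much of $\mathrm{OPT}$ can be earned without them.

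## A Omitted Proofs from Section 3

**Proof of Lemma 2.** (a) As $z\downarrow0$, the revenue term of $w_i$ is at least a positive constant times $z$, while $c_i(z)=o(z)$. Thus $V_i>0$. For $z\ge\bar z$ we have $w_i\le\mu z^\gamma-c_i(z)<0$. If $Y>0$, then $w_i\to0$ as $z\downarrow0$, so the supremum is attained.

(b) Monotonicity of $w_i$ is immediate, and it passes to $V_i$ by attainment. If $x_i=0$, then $d_i=0<V_i$. Otherwise $d_i(a)\le w_i(x_i,X_{-i},S_{-i})$, strictly when $s_i>0$.

(c) Write $w_i(z,Y,Y)=\mu z/G(Y)-c_i(z)$, where
$$G(Y)=(z+Y)^{1-\gamma}+\alpha\,Y^{\beta-\gamma}\Big(\frac{Y}{z+Y}\Big)^{\gamma}.$$
The second term is $\alpha$ times a weighted geometric mean of the nonnegative concave functions $Y$, $Y/(z+Y)$ and $1$. The weights are $\beta-\gamma$, $\gamma$ and $1-\beta$. This term is therefore concave, and it is strictly increasing because $\beta>0$.

So $G$ is positive, concave and strictly increasing, and $1/G$ is convex and strictly decreasing. Convexity passes to the supremum, and strict monotonicity does so by (a). ∎

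**Proof of Lemma 3.** Each $\bar V_i$ is finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous. Thus $\bar\Pi$ is continuous and strictly concave. It tends to $-\infty$ at infinity, so it has a unique maximizer.

Raising a coordinate $x_i$ from $0$ to a small $t$ costs $o(t)$ and does not lower $T$. For $j\ne i$, convexity shows that it lowers $\bar V_j$ by at least $t[\bar V_j(X_{-j})-\bar V_j(X_{-j}+1)]$, and the bracket is positive. Hence $x^\star>0$.

At the status quo, every creator best responds in the game without GenAI. All claims and $A$ vanish there, so $\Pi(x^0,\mathbf 0)=0$. Lemma 2(b) gives $0<\Pi(x^0,\mathbf e_1)\le\bar\Pi(x^0)$. ∎

**Proof of Theorem 4.** Since $x^\star$ is an interior maximizer, there are subgradients $-m_j\le0$ of $\bar V_j$ at $X_{-j}^\star$ with
$$c_i'(x_i^\star)=T'(X^\star)+\sum_{j\ne i}m_j\qquad\text{for all }i.\tag{7}$$
Define
$$\Lambda(x)=T(X)-\sum_i c_i(x_i)-\sum_j\big[\bar V_j(X^\star_{-j})-m_j(X_{-j}-X^\star_{-j})\big].$$
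This function is strictly concave. By (7), it is maximized at $x^\star$, with value $\mathrm{OPT}$.

Consider a CCE of any rule. We have $\sum_iU_i\le T(X)-\sum_i c_i(x_i)\le C-X$ for a constant $C$, so $\mathbb EX<\infty$. For every $z>0$, the deviation $(z,0)$, Lemma 2 and Jensen's inequality give
$$\mathbb EU_j\ge\mathbb E\,w_j(z,X_{-j},S_{-j})\ge\mathbb E\,w_j(z,X_{-j},X_{-j})\ge w_j(z,\mathbb EX_{-j},\mathbb EX_{-j}).\tag{8}$$
Hence $\mathbb EU_j\ge\bar V_j(\mathbb EX_{-j})$. Combining this with the subgradient inequality and $U_P\le T-\sum_i c_i-\sum_jU_j$ yields
$$\mathbb EU_P\le\mathbb E\Lambda(x)\le\mathrm{OPT}.\tag{9}$$

Equality forces $x=x^\star$ almost surely. Suppose in addition that $s_i<1$ with positive probability. For $j\neq i$ and $z$ attaining $\bar V_j(X^\star_{-j})$, the middle inequality of (8) is then strict. So equality also forces $s=\mathbf 1$.

Finally, pay $g_i(a^\star)$ at $a^\star$ and nothing elsewhere. By (1), this is feasible and leaves the platform $\mathrm{OPT}$. By Lemma 2(b), no creator gains by deviating. ∎

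## B Omitted Proofs from Section 4

**Proof of Theorem 5.** By (2), $\Pi-n\eta\le\Phi\le\Pi$. In particular, $\Phi(x^0,\mathbf e_1)>0$.

**Step 1: Feasibility and continuity.** Suppose $X>0$. If $\Phi\ge0$, total payments are $\sum_i g_i+\varepsilon\Phi/2$, which is at most $A$ by (1). If $\Phi<0$ and the set $I$ of paid creators is nonempty, total payments are
$$\sum_{i\in I}g_i+|I|\Phi\le\sum_i g_i+\Pi=A.$$

Suppose $X=0$. Since $V_j(0,0)\ge T(0)$ for all $j$ and $n\ge2$, we get $\Phi\le-V_i(0,0)=-g_i$. So (3) pays nothing.

By (2), $V_i$ is a uniform limit of continuous functions. The rule is therefore continuous.

**Step 2: The potential.** Let $F(x)=\Phi(x,\mathbf 1)$. Log-sum-exp preserves convexity and strict monotonicity. Hence $\tilde V_i(Y,Z)$ is strictly decreasing in $Z$. Also $\tilde V_i(Y,Y)$ is convex, strictly decreasing, and differentiable for $Y>0$.

As in Lemma 3, $F$ is strictly concave, has a unique maximizer $\hat x$, and increases when a zero coordinate is raised slightly. A coordinatewise maximizer of $F$ is therefore positive and has zero gradient. It must equal $\hat x$.

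**Step 3: Existence and revenue.** Since $\Phi(x,s)\le F(x)$, the profile $\hat a=(\hat x,\mathbf 1)$ maximizes $\Phi$, and $\Phi(\hat a)>0$. By (4) and $d_i\le V_i$, it is a PNE. Its revenue is
$$\Pi(\hat a)-\tfrac\varepsilon2\Phi(\hat a)\ge(1-\tfrac\varepsilon2)F(\hat x)\ge(1-\tfrac\varepsilon2)(\mathrm{OPT}-n\eta)\ge(1-\varepsilon)\mathrm{OPT}.$$

**Step 4: Uniqueness.** Let $a$ be a PNE. Then $U_i(a)\ge V_i(a_{-i})$ for all $i$.

Suppose $\Phi(a)<0$. By (4), $d_i(a)=V_i(a_{-i})$ for all $i$. Lemma 2(b) gives $x>0$ and $s=\mathbf 0$. Thus $x$ is an equilibrium of the game without GenAI, and $x=x^0$ by (F2). By sharing, creator 1 obtains
$$V_1(a_{-1})+\varphi(\Phi(x^0,\mathbf e_1))>V_1(a_{-1})=U_1(a),$$
a contradiction.

Hence $\Phi(a)\ge0$, and $U_i(a)=V_i(a_{-i})+\varphi(\Phi(a))$ for all $i$. Since $\varphi$ is strictly increasing, (4) implies that no unilateral change increases $\Phi$. In particular, $s_i=1$ whenever $x_i>0$. It follows that $\Phi(a)=F(x)$ and that $x$ maximizes $F$ coordinatewise. By Step 2, $a=\hat a$.

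**Step 5: Convergence.** Whenever a creator can make $\Phi$ positive, (4) shows that their best responses are exactly the maximizers of $\Phi(\cdot,a_{-i})$. Creator 1 can do so at the status quo, and $\Phi$ stays positive afterwards.

After one round, every creator with positive quality shares fully. From then on, the process is cyclic coordinate maximization of $F$ on a compact superlevel set. Each update is unique and depends continuously on the current point.

The values of $F$ converge. So a full round of updates does not increase $F$ at any limit point of the end-of-round iterates. Such a point is a coordinatewise maximizer and equals $\hat x$. Thus the values converge to $\max F$, and the profiles converge to $\hat a$. ∎

## C Omitted Proofs from Section 5

Here $\beta=1$. Let $r(z,Y)=\mu z(z+Y)^\gamma/(z+kY)$, so that $w_i(z,Y,Y)=r(z,Y)-c_i(z)$.

### C.1 Auxiliary Lemma

Let $y_i(\pi)=(\pi/(\theta b_i))^\nu$ be the quality at which creator $i$'s marginal cost is $\pi$. Put $P^\star=P(X^\star)$ and $T^\star=T(X^\star)$. Asymptotic notation refers to $n\to\infty$ and is uniform over creators and cost coefficients. We choose $\bar z$ independently of $n$.

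**Lemma 11.** *In power cost instances, $X^\star\to\infty$, and*
$$x_i^\star=(1+o(1))\,y_i(vP^\star)=O(1),\qquad c_i(x_i^\star)=\Big(\frac v\theta+o(1)\Big)P^\star x_i^\star,\qquad \mathrm{OPT}=(h+o(1))T^\star.$$

*Proof.* Since $\mathrm{OPT}>0$, both $\sum_j\bar V_j(X^\star_{-j})$ and each $c_i(x_i^\star)$ are less than $T^\star$. If $X^\star$ were bounded along a subsequence, all $n$ opt-out values would be bounded below by a positive constant, a contradiction. So $X^\star\to\infty$, and $x_i^\star=O((X^\star)^{\gamma/\theta})=o(X^\star)$.

Let $\pi_0=P^\star/k$. At $Y=X_{-j}^\star$, uniformly for $z\in(0,\bar z]$,
$$\frac rz=(1+o(1))\pi_0,\qquad \partial_zr=(1+o(1))\pi_0,$$
$$-\partial_Yr=r\Big[\frac{k}{z+kY}-\frac{\gamma}{z+Y}\Big]=(1-\gamma+o(1))\frac{z\pi_0}{X^\star}.$$
By the first-order condition, every optimal opt-out quality is $(1+o(1))y_j(\pi_0)$. Therefore
$$\bar V_j(X^\star_{-j})=(1-1/\theta+o(1))\,\pi_0\,y_j(\pi_0).\tag{10}$$

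By Danskin's theorem, $m_j$ is a convex combination of the values of $-\partial_Yr$ at these qualities. Set $\zeta=\sum_jy_j(\pi_0)/X^\star$. Each summand is an $O(1/n)$ fraction of this sum, so (7) gives
$$c_i'(x_i^\star)/P^\star=\gamma+(1-\gamma+o(1))\zeta/k=(1+o(1))u,\qquad u:=\gamma+(1-\gamma)\zeta/k.$$
For $\gamma=1$, the last equality uses $\zeta\le1$. This holds because (7) then gives $c_i'(x_i^\star)\ge P^\star>\pi_0$.

Summing $x_i^\star=(1+o(1))y_i(uP^\star)$ over $i$ gives $\zeta=(1+o(1))(ku)^{-\nu}$. Substituting into the definition of $u$ and using monotonicity shows that $u\to v$. The claims now follow from $P^\star=O(1)$, the identity $c_i(x)=xc_i'(x)/\theta$, and (10). ∎

### C.2 Proofs of the Main Results

**Proof of Theorem 6.** Fix $a\ne a^\star$, with compliers $K$ and non-compliers $L$. Let $D_i=U_i(a_i^\star,a_{-i})-U_i(a)$. The sum in (5) is $D=\sum_{i\in L}D_i$.

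If $|L|=1$, Lemma 2(b) gives $D\ge\varepsilon\,\mathrm{OPT}/n$. In particular, $a^\star$ is a PNE. Assume from now on that $|L|\ge2$.

**Step 1: Prices per unit.** Let $X_K$ and $X_L$ be the total qualities of the two groups at $a$, and let $W=\sum_{i\in L}x_i^\star=X^\star-X_K$. If $X>0$, each $i\in L$ earns revenue at most $\pi x_i$, where
$$\pi=\frac{T(X)}{kX_K+X_L}.$$

Suppose $i\in L$ switches to compliance. A non-complier remains, so the creators in $K\cup\{i\}$ receive all revenue except the non-compliers' direct revenue. They divide it in proportion to their quotas. Hence $i$ earns revenue at least $k\pi_ix_i^\star$, where
$$\pi_i=\frac{T(X+x_i^\star-x_i)}{kX_K+kx_i^\star+X_L-x_i}\ \ge\ \frac{P(X+x_i^\star-x_i)}{k}.$$

**Step 2: Profiles with little content.** Choose $\delta_0\in(0,1/2)$ such that
$$(1-\delta_0)(2\delta_0)^{\gamma-1}-\delta_0^\gamma-1/\theta>0.$$
This is possible because, as $\delta_0\downarrow0$, the expression tends to $\infty$ if $\gamma<1$ and to $1-1/\theta$ if $\gamma=1$.

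Suppose $X\le\delta_0X^\star$. Then $W\ge(1-\delta_0)X^\star$, and $k\pi_i\ge P(2\delta_0X^\star)$ for large $n$. The non-compliers' total utility at $a$ is at most $T(X)\le\delta_0^\gamma T^\star$. By Lemma 11 and $v\le1$,
$$D/T^\star\ge(1-\delta_0)(2\delta_0)^{\gamma-1}-\delta_0^\gamma-1/\theta-o(1).$$
For large $n$, this is bounded below by a positive constant.

**Step 3: Reduction to two variables.** Suppose $X>\delta_0X^\star$, and fix $\delta\in(0,1)$. We claim that, for large $n$ and all $i\in L$,
$$D_i\ge(1-\delta)\big[k\pi x_i^\star+c_i(x_i)\big]-\pi x_i-c_i(x_i^\star).\tag{11}$$

We have $\pi\le P(X)\le P^\star/\delta_0$, so $k\pi x_i^\star=O(1)$. Choose a constant $B$ such that $\delta c_i(x_i)\ge k\pi x_i^\star$ whenever $x_i>B$. For such $x_i$, (11) holds even if compliance brings no revenue. For $x_i\le B$, both $x_i$ and $x_i^\star$ are $o(X)$. Then $\pi_i=(1+o(1))\pi$, and (11) follows from Step 1.

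Put $t=X_L/W$ and $\omega=W/X^\star$, and let
$$\hat\pi=\frac{\pi}{P^\star}=\frac{(1+(t-1)\omega)^\gamma}{k+(t-k)\omega}.$$
We have $c_i(x_i)=c_i(x_i^\star)(x_i/x_i^\star)^\theta$, and Jensen's inequality gives $\sum_{i\in L}x_i^\star(x_i/x_i^\star)^\theta\ge Wt^\theta$. For large $n$, Lemma 11 places $c_i(x_i^\star)$ within a factor $1\pm\delta$ of $vP^\star x_i^\star/\theta$. Summing (11) therefore yields
$$\frac{D}{P^\star W}\ge\Xi-\delta\Big(\frac{k}{\delta_0}+2\Big)(1+t^\theta),\qquad \Xi=(k-t)\hat\pi+\frac v\theta(t^\theta-1).\tag{12}$$

**Step 4: A uniform bound on $\Xi$.** Since $X/X^\star\le\max\{1,t\}$ and $\pi\ge P(X)/k$, we have $\hat\pi\ge1/(k\max\{1,t\})$. Consider three ranges.

- For $0\le t\le1$, the bound $v\le1$ gives $\Xi\ge1-t/k-(1-t^\theta)/\theta$. This is positive at $t=1$. It is positive for $t<1$ because $(1-t^\theta)/\theta<1-t$.
- For $1\le t\le k$, we have $\Xi\ge(k-t)/(kt)+v(t^\theta-1)/\theta>0$.
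- For $t\ge k$, concavity and the bounds $vk\ge1$ and $v\ge\gamma$ from (6) give
$$(t-k)\hat\pi\le\frac{(t-k)+\gamma(t-1)(t-k)\omega}{k+(t-k)\omega}\le v(t-1).$$
Hence $\Xi\ge v\big[(t^\theta-1)/\theta-(t-1)\big]>0$.

Each lower bound is continuous and positive on its closed range, and the last is asymptotic to $vt^\theta/\theta$. Thus $\Xi\ge\xi(1+t^\theta)$ for some $\xi>0$ depending only on $k,\gamma,\theta$.

Choose $\delta$ with $\delta(k/\delta_0+2)\le\xi/2$. Then (12) gives $D\ge\frac\xi2P^\star\min_i x_i^\star$. Together with Step 2 and the case $|L|=1$, this proves (5). The threshold on $n$ does not depend on $\varepsilon$.

**Step 5: Consequences.** A CCE has $\mathbb ED\le0$, so it is supported on $a^\star$. In repeated play, the sum of $D$ over the rounds is at most the creators' total regret. By (5), the number of rounds with $a\ne a^\star$ is sublinear. ∎

**Proof of Proposition 7.** Take $\mu=1$, $\gamma=3/4$ and $k=11/10$.

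**Step 1: Linear costs.** Temporarily let $c_1(x)=\gamma x$ and $c_2(x)=\kappa x$. The opt-out values are still convex, so $\bar\Pi$ is concave.

At $Y=0$, creator 1's opt-out problem has the unique, nondegenerate maximizer $z=1$. By the implicit function theorem, $\bar V_1$ is smooth for small $Y\ge0$. At $(z,Y)=(1,0)$,
$$r_Y=\gamma-k,\quad r_{zz}=-\gamma(1-\gamma),\quad r_{zY}=(1-\gamma)(k-\gamma),\quad r_{YY}=2k(k-\gamma)-\gamma(1-\gamma).$$
Thus $\bar V_1'(0)=\gamma-k$ and $H:=\bar V_1''(0)=r_{YY}-r_{zY}^2/r_{zz}=187/300$.

For small $q>0$, set $\kappa=\gamma-\bar V_1'(q)=k-Hq+O(q^2)$. Since $r(z,Y)\le zY^{\gamma-1}$ and $\kappa$ is close to $11/10$, we have $\bar V_2(Y)=0$ for $Y$ near $1$. So near $(1-q,q)$,
$$\bar\Pi(x)=X^\gamma-\gamma X-(\kappa-\gamma)x_2-\bar V_1(x_2).$$
The point $x^\star=(1-q,q)$ is a strict local maximizer of this function. By concavity, it is the unique global maximizer of $\bar\Pi$.

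Let $a^\dagger$ be the profile with qualities $(y,0)$, where $y=1+0.9q$, and no sharing. Under any rule, the gain to creator $i$ from moving unilaterally to quality $z$, at any sharing level, is at most $\psi_i(z)$, where
$$\psi_1(z)=z^\gamma-c_1(z)-y^\gamma+c_1(y),\qquad \psi_2(z)=\frac{kz(y+z)^\gamma}{y+kz}-c_2(z).$$
These bounds award the deviator all GenAI revenue. Taylor expansion gives
$$\psi_1(1-q)=-\tfrac12\gamma(1-\gamma)(0.19)q^2+O(q^3),\qquad \psi_2(q)=(H-0.6325)q^2+O(q^3).$$
Since $H<0.6325$, we can fix $q$ so that both are negative.

**Step 2: Power costs.** Replace the costs by $\gamma x^\theta$ and $\kappa x^\theta$. As $\theta\downarrow1$, the costs converge locally uniformly and admit a common $\bar z$. Hence $\bar\Pi$ converges locally uniformly, and by concavity its maximizer converges. Fix $\theta>1$ such that $\psi_i(x_i^\star)<0$ for both creators in the new instance.

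**Step 3: A bad CCE.** Fix a continuous rule. Utilities are then continuous everywhere, since $T(0)=0$. Restrict qualities to $[0,B]$, where $B\ge y$ and $c_i(z)>T(z+B)$ for all $z\ge B$.

The Kakutani–Fan–Glicksberg theorem gives mixed strategies $\sigma_1,\sigma_2$ and $t\in[0,1/2]$ with two properties:

- $\sigma_i$ maximizes $(1-t)U_i(\cdot,\sigma_{-i})+tU_i(\cdot,a^\dagger_{-i})$.
- $t$ minimizes $tG$ over $[0,1/2]$, where $G=\max_i[U_i(\sigma_i,a^\dagger_{-i})-U_i(a^\dagger)]$.

Let $\sigma$ play $a^\dagger$ with probability $t$ and $\sigma_1\times\sigma_2$ otherwise. A deviation within $[0,B]$ gains at most $tG\le0$. A deviation above $B$ has negative utility, so it is worse than producing nothing. Thus $\sigma$ is a CCE.

If $t=1/2$, then $x_2=0\ne x_2^\star$ with probability at least $1/2$. Otherwise $G\ge0$, so $\mathbb E_{\sigma_i}\psi_i\ge0$ for some $i$. The function $\psi_i$ is bounded above, and it is at most a negative constant near $x_i^\star$.

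In both cases, $\Pr_\sigma(\|x-x^\star\|\ge\delta)\ge\delta$ for some $\delta>0$ independent of the rule. By strict concavity, $\mathrm{OPT}-\Lambda$ is bounded away from zero on this event. The claim follows from (9). ∎

## D Omitted Proofs from Section 6

**Proof of Theorem 8.** Let $\tilde X$ be the positive solution of $\sum_iy_i(P(\tilde X))=\tilde X$. Suppose a profile satisfies $x_i=(1+o(1))y_i(uP(X))$ uniformly in $i$, with $u\in[1/k,1]$. Summing over $i$ gives $X/\tilde X=(1+o(1))u^{1/(\theta-\gamma)}$, and hence
$$T(X)=(u^\ell+o(1))T(\tilde X).$$
By Lemma 11, it follows that $\mathrm{OPT}=(v^\ell h+o(1))T(\tilde X)$.

An FSE of a proportional rule has $x_i\le\bar z$. By (F2), it satisfies
$$c_i'(x_i)=uP(X)\big(1-(1-\gamma)x_i/X\big),\qquad u=(1+\alpha\rho)/k.$$
Here $X\to\infty$ uniformly in $\rho$. Otherwise, each of the at least $n-1$ creators with $x_i\le X/2$ would have quality bounded away from zero while $X$ stayed bounded. The revenue is therefore
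$$(1-u)T(X)=(u^\ell(1-u)+o(1))T(\tilde X).$$
By (F3), every fixed $u\in(1/k,1]$ is eventually feasible. This proves the limit.

For the bound, note that $h\le1-v/\theta$. The weighted AM–GM inequality gives $kv/\theta+(1-1/\theta)(kv)^{-\nu}\ge1$, so also $h\le1-1/k$. Taking $u=\max\{v/\theta,1/k\}$ yields $v^\ell h\le\theta^\ell u^\ell(1-u)$. Moreover, $\theta^\ell\le\theta^{1/(\theta-1)}<e$.

If $\gamma=1$ and $\theta\le k$, then $v=1$ and the maximum is at $u=1/\theta$. The limit equals $\theta^{1/(\theta-1)}(1-k^{-\theta/(\theta-1)})$, which tends to $e$ as $\theta\downarrow1$. ∎

**Proof of Theorem 9.** Let $c_1(x)=x^\theta/\theta$ and $c_2(x)=\delta C(x/\delta)$, where $C$ is a cost function as in Section 2. Write $y=(C')^{-1}$ and $f(x)=x-c_1(x)$, and note that $f$ is maximized at $1$. Asymptotic notation now refers to $\delta\downarrow0$, with $\theta$ and $C$ fixed.

**Step 1: A bound for every PNE of every proportional rule.** Creator 2 earns revenue $\pi x_2$, where
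$$\pi=\frac{(1+\alpha\rho s_2)X}{X+\alpha S}\le k.$$
Her utility is positive by Lemma 2(a), so $0<x_2=O(\delta)$.

By withholding at quality $z$, creator 1 earns revenue at least $r(z,x_2)\ge z-\alpha x_2$. Thus $f(1)-\alpha x_2\le U_1\le f(x_1)+x_2$, and $x_1\to1$. His equilibrium revenue is at least $x_1-\alpha x_2$, so $U_P\le(k-\pi)x_2$.

Since $X$ is bounded away from zero, creator 2's first-order condition reads $c_2'(x_2)=\pi+O(\delta)$. Uniformly over $\rho$ and over equilibria,
$$x_2=\delta\,(y(\pi)+o(1)),\qquad U_P\le\delta\big[(k-\pi)y(\pi)+o(1)\big].\tag{13}$$

**Step 2: Part (i).** Take $C(x)=x^\theta/\theta$. This gives a power cost instance with $y(\pi)=\pi^\nu$. An FSE has $\pi\le1$, so $\mathrm{PROP}\le\delta(k+o(1))$.

Fix $\rho=1/2$ and $s=(0,1)$. Choose $B$ such that $C(x)>kx$ for $x\ge B$, and restrict qualities to $[1/2,2]\times[0,\delta B]$. The payoffs are
$$f(x_1)-\frac{\alpha x_1x_2}{x_1+kx_2}\qquad\text{and}\qquad\Big(1+\frac\alpha2\Big)\frac{x_2(x_1+x_2)}{x_1+kx_2}-c_2(x_2).$$
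For small $\delta$, each is concave in the creator's own quality on this box. So the restricted game has a PNE.

It is also a PNE of the full game. Within the box, (F1) shows that creator 1 prefers to withhold and creator 2 prefers to share. A quality $z\notin[1/2,2]$ gives creator 1 at most $f(z)+x_2<f(1)-\alpha x_2$. A quality above $\delta B$ gives creator 2 negative utility.

At this PNE, $\pi=1+\alpha/2+O(\delta)$. By (13), its revenue is
$$\frac12\cdot\frac{\alpha x_2X}{X+\alpha x_2}=\delta\Big[\frac\alpha2\Big(1+\frac\alpha2\Big)^\nu+o(1)\Big].$$
Choose $\theta$ close enough to $1$ that $\frac\alpha2(1+\frac\alpha2)^\nu>Mk$, and then choose $\delta$ small.

**Step 3: Part (ii).** For $\tau>0$, let $y(\pi)=\pi/(k+\tau-\pi)$ on $[0,k]$, extended along its tangent beyond $k$. Then $C(x)=\int_0^xy^{-1}$ satisfies the assumptions of Section 2. Since $(k-\pi)y(\pi)\le k$, (13) bounds the revenue of every PNE of every proportional rule by $\delta(k+o(1))$.

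Now evaluate $\bar\Pi$ at $x_1=1$ and $x_2=\delta y(k)$. Creator 1's optimal opt-out quality tends to $1$, so $\bar V_1(x_2)\le f(1)-\alpha x_2+o(\delta)$. Also $\bar V_2(1)\le\max_z\{z-c_2(z)\}=\delta\int_0^1y$. Since $kx_2-c_2(x_2)=\delta\int_0^ky$, we obtain
$$\mathrm{OPT}\ge\delta\int_1^ky-o(\delta)\ge\delta\big[\log(1+\alpha/\tau)-o(1)\big].$$
Choose $\tau$ such that $\log(1+\alpha/\tau)>Mk$, and then choose $\delta$ small. ∎
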